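\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\M}{\mathbb M}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title[Sharp thresholds for reconstruction from a trajectory]{Sharp thresholds for the topological reconstruction of a manifold from a stationary trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
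We determine when the union of small balls around a dependent sample has the topology of the closed $d$-manifold that carries it. The sample is a mixing sequence or the whole path of a diffusion. In each degree $1\le k\le d-2$, we prove a Poisson law for the number of spurious $k$-cycles at a given radius, and a Gumbel law for the last radius at which one is present. The second law also holds for homotopy groups. The constants are explicit, and the dependence enters only by replacing the volume of a ball with its capacity. Brownian motion on a three-manifold is worked out at the end.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a stationary process is observed on an unknown compact manifold $\M\subset\R^D$. The usual way to infer the topology of $\M$ is to form the union of small balls around the observations. Niyogi, Smale and Weinberger \cite{NSW} justified this for independent data. Kallel and Louhichi \cite{KL} extended the guarantee to mixing sequences and Markov chains, and to supports of positive reach. Both arguments show that the sample is dense and then apply a deterministic theorem. They give a sufficient sample size, the same for all invariants, and leave open how much data is really needed.

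Much more is known for $n$ independent uniform points on a flat torus of volume one. Let $\Lambda$ be the mean number of points in a ball. Bobrowski and Weinberger \cite{BW} placed the transition for $H_k$ between $\Lambda=\log n+(k-2)\log\log n$ and $\Lambda=\log n+k\log\log n$; see \cite{BO} for Riemannian manifolds. Bobrowski \cite{Bob} then asked that $H_k$ be correct at \emph{all larger} radii. He proved that this happens at $\log n+(k-1)\log\log n$ when $1\le k\le d-2$, with a Poisson limit for the last obstructions. The covering threshold is due to Janson \cite{Jan}.

For continuous trajectories, which model the migration paths mentioned in \cite{KL}, the literature concerns mainly covering. The first order of the Brownian cover time in dimension $d\geq3$ is in \cite{DPR}, large deviations are in \cite{GH}, and the limit law on the two-dimensional torus is in \cite{DRZ}. Guillaume \cite{Gui} bounds the time needed to recover the homology of a domain from reflected Brownian motion. These works do not locate the transition in each degree.

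The goal of this paper is to find these transitions exactly. Throughout, $\M\subset\R^D$ is a closed connected smooth submanifold of dimension $d\geq3$, with the induced metric and volume $dx$. We write $\omega_d$ for the volume of the unit ball of $\R^d$.

\begin{definition}\label{models}
We consider two kinds of sample.
\begin{itemize}
\item[(S)] $(X_i)_{i\geq1}$ is a stationary sequence in $\M$ whose $\beta$-mixing coefficients decay exponentially. The law of $X_1$ has a positive Lipschitz density $w$, and the pairs $(X_1,X_i)$, $i\geq2$, have uniformly bounded densities. We set $\X_T=\{X_1,\dots,X_T\}$, $\gamma=d$ and $A=\omega_d$.
\item[(D)] $(X_t)_{t\geq0}$ is the stationary diffusion with generator $\frac12\Delta_\M+\mathbf b$, where $\mathbf b$ is any smooth vector field, and $w$ is its invariant density. We set $\X_T=\{X_t:t\le T\}$, $\gamma=d-2$ and $A=2\pi^{d/2}/\Gamma(\frac d2-1)$.
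\end{itemize}
In both cases we put
\[
\Lambda(x)=A\,T\,w(x)\,r^\gamma,\qquad
\Phi_j=r^{-d}\int_\M(\gamma\Lambda(x))^j e^{-\Lambda(x)}\,dx .
\]
\end{definition}

Thus $Ar^\gamma$ is the volume of a ball of radius $r$ in case (S), and its Newtonian capacity in case (D). The circumcentre of a simplex is always taken in its affine span. Let $v_k$ be the Lebesgue measure of the set of $(y_0,\d dots,y_k)\in(\R^d)^{k+1}$ with circumradius at most $1$ and circumcentre in $[0,1]^d\cap\conv(y_0,\dots,y_k)$. Set
\[
c_k=\frac{dk\,v_k}{(k+1)!\,(d\omega_d)^{k+1}},\qquad
m_k=\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-k+1}2)}{\Gamma(\frac{d+1}2)\,\Gamma(\frac{d-k}2)} .
\]
The number $m_k$ is the mean length of the projection of a uniform unit vector of $\R^d$ onto $\R^{d-k}$.

We write $F^s$ for the union of the open balls of $\R^D$ of radius $s$ centred on $F$, and $\pi$ for the nearest point projection onto $\M$. Homology has integer coefficients. The abbreviation w.h.p.\ means with probability tending to one.

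\begin{theorem}\label{mainA}
Assume \textup{(S)} or \textup{(D)}, and let $1\le k\le d-2$. Let $T\to\infty$ and let $r=r_T$ satisfy $Tr^\gamma\to\infty$ and
\[
c_k\,m_k^{-2}\,\Phi_{k-1}\longrightarrow\mu\in(0,\infty).
\]
Then w.h.p.\ the map $\pi_*:H_k(\X_T^r)\to H_k(\M)$ is a split surjection with kernel $\Z^{N_T}$, and $N_T$ converges in law to a Poisson variable of mean $\mu$. In particular, the probability that $\pi_*$ is an isomorphism tends to $e^{-\mu}$.
\end{theorem}

Spurious cycles can reappear when the radius grows. Fix a small $s_0=s_0(\M)>0$. Let $R_k$, $R_k'$ and $R_*$ be the suprema of the radii $s\le s_0$ at which $\pi:\X_T^s\to\M$ fails, respectively, to be an isomorphism on $H_k$, to be $(k+1)$-connected, and to be a homotopy equivalence. A $(k+1)$-connected map is bijective on homotopy and homology groups in degrees at most $k$, and surjective in degree $k+1$. Hence $R_k\le R_k'$.

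\begin{theorem}\label{mainB}
Assume \textup{(S)} or \textup{(D)}, and let $T\to\infty$, $Tr^\gamma\to\infty$ and $0<\mu<\infty$.
\begin{enumerate}
\item If $1\le k\le d-2$ and $c_k\Phi_k\to\mu$, then $\PP(R_k\le r)$ and $\PP(R_k'\le r)$ tend to $e^{-\mu}$.
\item If $c_d\Phi_d\to\mu$, then $\PP(R_*\le r)$ and $\PP(d_H(\X_T,\M)\le r)$ tend to $e^{-\mu}$, where $d_H$ is the Hausdorff distance.
\end{enumerate}
\end{theorem}

We know of no earlier limit law of the kind in Theorem \ref{mainA}, even for independent points. Theorem \ref{mainB}(1) extends Bobrowski's theorem to dependent data and continuous paths, and also to curved manifolds, non-uniform densities and homotopy groups. Part (2) is a covering law of Janson's type. It comes from the same count and is included to complete the picture.

The use of critical points of the distance function, and the picture of cycles that die just after their birth, come from \cite{BW,Bob}. We cut the sample into blocks, as in \cite{KL}. Three further ideas are needed.

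First, a convexity argument shows that spurious cycles of degree at most $d-2$ are short-lived whenever the uncovered regions are small. It applies to any compact sample. Second, a single Brownian passage can touch an empty ball several times and create critical points of its own. We show that these are negligible by averaging over the projective symmetries of the ball. Third, a typical passage touches an empty ball at a tip so sharp that it acts as a single point. This is why the same constants appear in (S) and (D).

For the statistician, the theorems give the observation time that is necessary and sufficient for this estimator to be right with a prescribed confidence (Corollary \ref{explicit}). Low degrees are recovered before the manifold is covered. Manifolds with boundary, and the more general supports of \cite{KL}, are not treated.

\subsection{Contents}
Section \ref{det} is deterministic. Section \ref{blocks} replaces the sample by a Poisson process of blocks, and Section \ref{crit} counts its critical simplices. The theorems are proved in Section \ref{mainproofs} and illustrated in Section \ref{appl}. Three estimates are deferred to Section \ref{deferred}.

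\section{A reconstruction result in each degree}\label{det}

We write $d_F=\dist(\cdot,F)$. The balls $B(x,s)$ are closed, and $B_s=B(0,s)\subset\R^d$. Positive constants $c,C$ may change from line to line.

\subsection{Critical points}
Let $F\subset\R^D$ be compact. A point $z\notin F$ is \emph{$k$-critical} if it lies in the convex hull of nearest points $y_0,\dots,y_k\in F$. These \emph{witnesses} need not be distinct. The \emph{value} of $z$ is $d_F(z)$.

For a finite set $S$ in general position, call a simplex with vertices in $S$ critical if its vertices are the witnesses of a point in its relative interior. We use the following form of Morse theory \cite{GR,BE}. As $s$ grows, the homotopy type of $S^s$ changes only at the circumradius of a critical simplex, and the change is the attachment of that simplex as a cell.

\begin{lem}\label{morse}
Let $0<a<b$.
\begin{enumerate}
\item If no $k$-critical value lies in $[a,b]$, then $(F^b,F^a)$ is $k$-connected.
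\item Let $\sigma_1,\dots,\sigma_N$ be affine $k$-simplices and $t>0$. Suppose that the closed $t$-neighbourhoods of $\sigma_i$ and $\partial\sigma_i$ lie in $F^b$ and $F^a$ respectively. Suppose also that every tuple of witnesses of a $k$-critical point with value in $[a,b]$ can be matched with the vertices of some $\sigma_i$, at distances less than $t$. Then the $\sigma_i$ generate $H_k(F^b,F^a)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a finite set $S$ in general position with $d_H(S,F)<e$. If $e$ is small, a given relative disc or cycle of $(F^b,F^a)$ lies in the smaller pair $(S^{b-e},S^{a-e})$. As $e\to0$, the $k$-critical points of $S$ with values in $[a-e,b]$ accumulate, together with their witnesses, only at those of $F$ with values in $[a,b]$.

In case (1), the smaller pair therefore has only cells of dimension greater than $k$, and discs of dimension at most $k$ compress. In case (2), each of its critical $k$-simplices is within $t$ of some $\sigma_i$ and has its boundary in $S^{a-e}$. These simplices generate $H_k(S^{b-e},S^{a-e})$, by induction on the cells and the exact sequence of a triple. Each is linearly homotopic in $(F^b,F^a)$ to some $\pm\sigma_i$.
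\end{proof}

\subsection{Small holes}
From now on $F\subset\M$. Since $\M$ is smooth and has positive reach, there is $C_0$ with the following two properties for $s\le2s_0$ \cite[Theorem 4.8]{Fed}. If $y\in\M$ and $|z-y|<s$, then $|\pi z-y|<s+C_0s^2$. The convex hull of a subset of $\M$ of diameter at most $2s$ lies within $C_0s^2$ of $\M$. We assume $4C_0s_0\le1$. The first property shows that
\begin{equation}\label{inter}
\pi(F^s)\subset F^{s+C_0s^2},
\end{equation}
and that $\pi$ is linearly homotopic to the inclusion inside $F^{s+C_0s^2}$.

\begin{lem}\label{top}
Let $H=d_H(F,\M)$. There is no critical value in $(H+4C_0H^2,2s_0]$. The map $\pi:F^s\to\M$ is a homotopy equivalence if $H+4C_0H^2<s\le s_0$, and is not one if $s+C_0s^2\le H$.
\end{lem}

\begin{proof}
A critical value $s\le2s_0$ satisfies $s\le H+C_0s^2$. Hence $s\le2H$, and the first claim follows. For $s$ in the stated range, the inclusion $F^s\subset F^{s+C_0s^2}$ is a weak equivalence by Lemma \ref{morse}. It factors up to homotopy through $\pi$, so $\pi$ is injective on homotopy groups. It is also surjective on them, being a retraction, and Whitehead's theorem applies. In the last case $\pi$ misses a point, so it is not onto $H_d(\M;\Z/2)$.
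\end{proof}

Given a small $r$, put
\[
\lambda=\log(1/r),\qquad \delta=\lambda^{-1}\log^2\lambda,\qquad r_-=(1-\lambda^{-1})r .
\]
For $x\in\M$, let $\phi_x(y)$ be $r^{-1}$ times the orthogonal projection of $y-x$ onto $T_x\M\cong\R^d$. For fixed $R$, this is a chart on $\M\cap B(x,Rr)$. It preserves distances, measured in units of $r$, up to $O(r)$. An error $O(r^c)$ is smaller than every power of $1/\lambda$, and we absorb such errors in the margins below without further comment.

\begin{definition}
The set $F$ has \emph{small holes} if any two points of $\M\cap\{d_F\geq r_-\}$ are at distance at most $\delta r$ or more than $10r$.
\end{definition}

This implies $d_H(F,\M)\le(1+2\delta)r$.

\begin{pro}\label{recon}
Suppose that $F$ has small holes and $r$ is small. Let $r_-\le a\le2r$, $b=a+\delta^2r$ and $0\le k\le d-2$.
\begin{enumerate}
\item If no $k$-critical value lies in $[a,b]$, then $\pi:F^b\to\M$ is $(k+1)$-connected.
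\item If $k\geq1$ and $\pi:F^a\to\M$ is $k$-connected, then $\pi_*:H_k(F^b)\to H_k(\M)$ is a split surjection with kernel isomorphic to $H_k(F^b,F^a)$.
\end{enumerate}
\end{pro}

\begin{proof}
The set $\M\setminus F^b$ splits into well separated compact clusters of diameter at most $\delta r$. Replace each cluster by its convex hull in the chart at one of its points. Let $U$ be the complement of these hulls in $\M$. Up to homotopy, $\M$ is obtained from $U$ by attaching $d$-cells, so $U\to\M$ is $(d-1)$-connected.

Let $z=\sum t_iz_i$ be a convex combination of points of a cluster, and let $y$ be a point of $F$ in the chart. Then
\[
|z-y|^2=\sum t_i|z_i-y|^2-\sum t_i|z_i-z|^2\geq(b/r)^2-\delta^2-O(r)\geq(a/r)^2+\delta^2/2 .
\]
By \eqref{inter}, $\pi(F^a)\subset U\subset F^b$. So the inclusion $F^a\subset F^b$ factors through $U$ up to homotopy.

(1) For $j\le k$, the map $\pi_j(F^a)\to\pi_j(F^b)$ is onto by Lemma \ref{morse}. Hence so is $\pi_j(U)\to\pi_j(F^b)$. The composite $\pi_j(U)\to\pi_j(F^b)\to\pi_j(\M)$ is bijective for $j\le k$ and onto for $j=k+1$. The claim follows.

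(2) Let $J$ be the image of $H_k(F^a)$ in $H_k(F^b)$. It maps onto $H_k(\M)$ by hypothesis. It maps injectively because a class that vanishes in $\M$ vanishes in $U$. Thus $H_k(F^b)=J\oplus\ker\pi_*$. The hypothesis also makes $H_{k-1}(F^a)\to H_{k-1}(F^b)$ injective, so $H_k(F^b)/J\cong H_k(F^b,F^a)$.
\end{proof}

\section{Blocking and the shape of a passage}\label{blocks}

We work in one of two regimes, with $Tr^\gamma\to\infty$. In regime (A), $1\le k\le d-2$ and $\Phi_{k-1}\asymp1$. In regime (B), $k\in\{1,\dots,d-2,d\}$ and $\Phi_k\asymp1$. Since $w$ is positive and Lipschitz, $\int e^{-\Lambda}$ lies between $c(Tr^\gamma)^{-d}e^{-\min\Lambda}$ and $Ce^{-\min\Lambda}$. It follows that $r\to0$ and
\begin{equation}\label{size}
\Lambda\asymp\lambda,\qquad \min\Lambda=(d+o(1))\lambda,\qquad r^{-d}\int_\M e^{-\Lambda}\,dx=O(1).
\end{equation}
Besides $\delta$, we use the scales
\[
\kappa=(\log\lambda)^{-5},\quad \theta=\lambda^{-1/2},\quad h=\lambda^{-3},\quad \zeta=\lambda^{-5},\quad \epsilon=\lambda^{-6}.
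\]
Let $\cZ$ be a maximal $hr$-separated subset of $\M$. Then $\sum_{x\in\cZ}e^{-\Lambda(x)}\le\lambda^C$.

\subsection{A Poisson process of blocks}
Put $L=\lfloor r^{-1/4}\rfloor$, $\ell=\lceil\lambda^2\rceil$ and $n=\lfloor T/(L+\ell)\rfloor$. A \emph{block} is the range of a stretch of the process of duration $L$. Let $\nu$ be $n$ times the law of a block. Let $\Pi$ be a Poisson process of intensity $\nu$, and let $F$ be the union of its blocks. We write $\cC$ for volume in case (S) and for Newtonian capacity in case (D), normalized by $\cC(B_s)=s^\gamma$.

\begin{pro}\label{hit}
The following estimates hold uniformly in $x,x'\in\M$.
\begin{enumerate}
\item For fixed $R$, uniformly in compact $K\subset B_R$,
\[
\nu(\text{the block meets }\phi_x^{-1}K)=\Lambda(x)\,\cC(K)+O(r^c).
\]
\item If $|x-x'|\geq10r$, the blocks meeting both $B(x,3r)$ and $B(x',3r)$ have $\nu$-measure at most $C\lambda\big((r/|x-x'|)^\gamma+r^{1/2}\big)$.
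\item A stretch of duration $t$ meets $B(x,4r)$ with probability at most $C(1+t)r^\gamma$.
\end{enumerate}
\end{pro}

The proof is in Section \ref{deferred}. Let $V_x$ be the event that no block meets $\phi_x^{-1}B_{1-2/\lambda}$. Then $\PP(V_x)\le Ce^{-\Lambda(x)}$. If $z\in\M$ and $d_F(z)\geq r_-$, then $V_x$ holds at the point $x\in\cZ$ nearest to $z$.

\begin{pro}\label{couple}
There is a coupling under which, w.h.p., $F$ and $\X_T$ coincide in $B(z,3r)$ for every $z\in\M$ at distance at least $r_-$ from one of them.
\end{pro}

\begin{proof}
Both processes are exponentially $\beta$-mixing; in case (D) this follows from the positivity of the heat kernel. Cut the sample into blocks separated by gaps of duration $\ell$. By Berbee's lemma \cite{Ber}, any $n$ stretches separated by times at least $\ell$ can be made independent at a cost $Cne^{-c\ell}$ in total variation. This cost is smaller than every power of $r$.

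Let $F_0$ be the union of the first $n-\lceil n^{2/3}\rceil$ blocks. W.h.p.\ we can therefore obtain $\Pi$ from these blocks by adding at most $3n^{2/3}$ independent ones. The sets $F$ and $\X_T$ differ from $F_0$ only by extra pieces: the added blocks, the gaps and a final stretch.

Fix $x\in\cZ$ and one extra piece. Up to the same cost, this piece is independent of the blocks of $F_0$ not adjacent to it. Those blocks satisfy $V_x$ with probability at most $Ce^{-\Lambda(x)}$. By Proposition \ref{hit}(3), the probabilities that the extra pieces meet $B(x,4r)$ sum to $O(\lambda\ell/L+\lambda n^{-1/3})=O(r^c)$. Sum over $x$. W.h.p.\ no extra piece meets $B(x,4r)$ at any $x\in\cZ$ where $F_0$ satisfies $V_x$.
\end{proof}

\begin{pro}\label{holes}
The sum of $\PP(V_x\cap V_{x'})$ over $x,x'\in\cZ$ with $\delta r/2\le|x-x'|\le r^{1/2}$ tends to $0$. Consequently $F$ and $\X_T$ have small holes w.h.p.
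\end{pro}

\begin{proof}
Fix a large $R$, and suppose first that $|x-x'|\le Rr$. The union of two unit balls with centres at distance at least $\delta/3$ has volume at least $(1+c\delta)\omega_d$. Balls minimize capacity for a given volume \cite{PS}, so in both cases this union has $\cC\geq1+c\delta$. Hence $\PP(V_x\cap V_{x'})\le Ce^{-\Lambda(x)-c\log^2\lambda}$. There are $O(h^{-d})$ such $x'$ for each $x$.

If $|x-x'|>Rr$ and $R$ is large enough, Proposition \ref{hit}(2) and \eqref{size} give $\PP(V_x\cap V_{x'})\le e^{-\Lambda(x)}r^{d-1/2}$. There are $O(h^{-d}r^{-d/2})$ such $x'$. Both sums tend to $0$.
\end{proof}

\subsection{Tips}
Fix $x\in\M$ and read each block $\omega$ in the chart, as the set $\phi_x(\omega\cap B(x,3r))$. Its \emph{tip} $y$ at $x$ is a measurably chosen point of least norm. The block is \emph{sharp} at $x$ if
\[
|y'|\geq|y|+\theta|y'-y|\quad\text{for all its points $y'$ with }|y'-y|\geq\zeta .
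\]
For $|z|\le1/4$, differentiation shows that
\begin{equation}\label{lip}
y'\mapsto|y'-z|-|y'|\quad\text{is $C|z|$-Lipschitz on }\{|y'|\geq1/2\}.
\end{equation}
Suppose that $\omega$ is sharp, $|y|\geq1/2$ and $|z|\le10\delta$. Since $\delta=o(\theta)$, every point of $\omega$ outside $B(y,\zeta)$ is then farther from $z$ than $y$, by at least $\theta\zeta/2$. In particular,
\begin{equation}\label{point}
|z-y|-\zeta\le\dist(z,\omega)\le|z-y| .
\end{equation}

A \emph{polar cell} is a set $\{tu:s<t\le s+\epsilon,\ u\in S\}$, where $s\in[1/2,2]$ and $S$ is a Voronoi cell of a maximal $\epsilon$-separated subset of $S^{d-1}$. The next lemma is also proved in Section \ref{deferred}.

\begin{lem}\label{tips}
Let $s\in[1/2,2]$, let $m$ be fixed, and let $u,u_1,\dots,u_m$ be unit vectors.
\begin{enumerate}
\item The blocks that miss $B_s$ and meet every $B(su_i,7\epsilon)$ have $\nu$-measure at most
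\[
C\lambda\epsilon^d\sum_{\tau\in\mathfrak S_m}\ \prod_{i=1}^{m-1}\big(1+|u_{\tau(i)}-u_{\tau(i+1)}|/\epsilon\big)^{-d}.
\]
\item The blocks that miss $B_s$, meet $B(su,7\epsilon)$, and contain a point $y'$ with $|y'-su|\geq\zeta/5$ and $|y'|\le s+5\theta|y'-su|$, have $\nu$-measure at most $C\lambda\epsilon^d\theta\log\lambda$.
\item For every polar cell $Q$,
\[
\nu(\text{the tip lies in }Q)=(1+O(\epsilon))\,\frac{\gamma\Lambda(x)}{d\omega_d}\int_Q|y|^{\gamma-d}\,dy .
\]
Only a proportion $O(\theta\log\lambda)$ of these blocks fail to be sharp.
\end{enumerate}
\end{lem}

\section{Critical simplices of the sample}\label{crit}

We use two windows of radii, in units of $r$:
\[
\begin{array}{lll}
\text{(A)}& I_0=[1-3\delta^2,\,1+\delta^2],& I=[1-4\delta^2,\,1+2\delta^2],\\[2pt]
\text{(B)}& I_0=[1-3\delta^2,\,1+2\delta],& I=[1-4\delta^2,\,1+3\delta].
\end{array}
\]
In both regimes,
\begin{equation}\label{Theta}
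\Theta:=\lambda^{k+1}r^{-d}\int_\M\int_Ie^{-\Lambda(x)\rho^\gamma}\,d\rho\,dx=O(\log^4\lambda).
\end{equation}

A $k$-simplex $\sigma=\conv(y_0,\dots,y_k)\subset B_3$, with circumcentre $o$ and circumradius $\rho$, is \emph{$\kappa$-fat} if it contains the ball of radius $\kappa$ about $o$ in its affine span. Its Gram determinant is then at least $c\kappa^{2k}$. So moving its vertices by $t\le2\zeta$ changes $o$, $\rho$ and $\dist(o,\partial\sigma)$ by $O(t\kappa^{-C})$. Moreover,
\begin{equation}\label{fat}
\min_i|p-y_i|^2\le\rho^2-\kappa|p-o|\qquad(p\in\sigma).
\end{equation}
For $|p-o|\le\kappa$, this follows from $\max_i\langle p-o,y_i-o\rangle\geq\kappa|p-o|$. Otherwise it follows from $\sum t_i|p-y_i|^2=\rho^2-|p-o|^2$, where the $t_i$ are the barycentric coordinates of $p$.

For $x\in\cZ$, let $Q_x\subset B_h$ be the image under $\phi_x$ of the Voronoi cell of $x$ in $\M$. Let $Q_x^\circ$ consist of its points at distance at least $\lambda^{-4}$ from its complement. The cell is cut out by boundedly many bisectors, so $|Q_x\setminus Q_x^\circ|=O(|Q_x|/\lambda)$.

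\begin{definition}
A set of $k+1$ blocks of $\Pi$ forms a \emph{regular simplex} at $x\in\cZ$ if:
\begin{itemize}
\item these blocks are sharp at $x$;
\item their tips span a $\kappa$-fat simplex with $o\in Q_x^\circ$ and $\rho\in I$;
\item every other tip at $x$ has norm at least $\rho+3\lambda^{-2}$.
\end{itemize}
\end{definition}

There is at most one regular simplex at $x$. The event $E_x$ that there is one is contained in $V_x$.

\subsection{All critical points are regular}
Call $z\in\M$ \emph{almost $k$-critical} if there are witnesses $y_0,\dots,y_k\in F$ such that $|y_i-z|\le d_F(z)+r^{3/2}$ and $\dist(z,\conv(y_i))\le r^{3/2}$. The projection of a $k$-critical point of value at most $3r$ is almost $k$-critical, with the same witnesses.

\begin{lem}\label{average}
Let $W$ be the measure on $(S^{d-1})^{k+1}$ with density $\prod_{i=1}^kq_i(u_{i-1},u_i)$. Here $j-1$ of the factors equal $1$, and the others equal $\epsilon^{1-d}(1+|u_{i-1}-u_i|/\epsilon)^{-d}$. Then
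\[
W\big(\dist(0,\conv(u_i))\le10\epsilon\big)\le C\epsilon^{d-j+1}(\log\lambda)^{k+1-j}.
\]
If $j=k+1$ and we also require the convex hull of some $k$ of the points to meet $B_{4\kappa}$, the bound improves by a factor $C\kappa$.
\end{lem}

The proof is in Section \ref{deferred}.

\begin{pro}\label{regular}
W.h.p.\ the following holds for every almost $k$-critical point $z$ with $d_F(z)/r\in I_0$, every choice of witnesses, and every choice of blocks containing them. The blocks are distinct and form a regular simplex. Its vertices are within $\zeta$ of the witnesses, and its circumradius is within $\lambda^{-4}$ of $d_F(z)/r$.

In particular, w.h.p.\ no almost $(k-1)$-critical point has $d_F(z)/r\in I_0$.
\end{pro}

\begin{proof}
Suppose that the witnesses lie in $j$ blocks. Choose $s\in\epsilon\Z$ with $2\epsilon\le d_F(z)/r-s<3\epsilon$. Let $x\in\M$ be any point within $\epsilon r$ of $z$. Let $u_i$ be any unit vector within $\epsilon$ of the direction of $\phi_x(y_i)$. Then, in the chart at $x$, no block meets $B_s$, the block of $y_i$ meets $B(su_i,7\epsilon)$, and $\dist(0,\conv(u_i))\le10\epsilon$. The set of such $(x,u)$ has measure at least $c(\epsilon r)^d\epsilon^{(k+1)(d-1)}$.

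We bound the expected measure of this set by the Mecke formula \cite[Theorem 4.4]{LP} and Lemma \ref{tips}(1). For each partition of the witnesses into blocks and each order within the blocks, we obtain a measure $W$ as in Lemma \ref{average}. So the probability that such a $z$ exists is at most
\begin{align}
C(\epsilon r)^{-d}\int_\M\sum_se^{-\Lambda(x)s^\gamma}&(\lambda\epsilon)^j\,\epsilon^{d-j+1}(\log\lambda)^{k+1-j}\,dx\notag\\
&\le C\lambda^{j-k-1}(\log\lambda)^{k+1-j}\,\Theta.\label{crude}
\end{align}
This tends to $0$ if $j\le k$.

For $j=k+1$ the bound is $C\Theta$. We now impose one of four defects, and record the factor it adds to \eqref{crude}.
\begin{enumerate}
\item The point $z$ is within $3\kappa r$ of the convex hull of $k$ witnesses. The factor is $C\kappa$, by Lemma \ref{average}.
\item The point $z$ is within $2\lambda^{-4}r$ of the boundary of its Voronoi cell. The factor is $C/\lambda$, from the integral in $x$.
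\item The block of some $y_i$ contains a point $y'$ with $|y'-y_i|\geq\zeta r/4$ and $|y'-z|\le|y_i-z|+4\theta|y'-y_i|$. The factor is $C\theta\log\lambda$, by Lemma \ref{tips}(2).
\item Another block comes within $d_F(z)+4\lambda^{-2}r$ of $z$. The factor is $C/\lambda$, by Proposition \ref{hit}(1).
\end{enumerate}
By \eqref{Theta}, w.h.p.\ no defect occurs.

Now pass to the chart at the point of $\cZ$ whose cell contains $z$. By the absence of (3) and by \eqref{lip}, a point $y'$ of the $i$th block with $|y'-y_i|\geq\zeta/4$ satisfies $|y'|\geq|y_i|+3\theta|y'-y_i|$. So the tip is within $\zeta/4$ of $y_i$, and the block is sharp. By the absence of (1), the tips span a $\kappa$-fat simplex. Its circumcentre and circumradius are within $O(\zeta\kappa^{-C})=o(\lambda^{-4})$ of $z$ and $d_F(z)/r$. The absence of (2) and (4) gives the remaining conditions.

The last assertion follows by repeating a witness.
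\end{proof}

\subsection{Counting regular simplices}

\begin{pro}\label{intensity}
Uniformly in $x\in\cZ$ and in intervals $J\subset I$ of length at least $\lambda^{-3}$,
\[
\PP(E_x,\ \rho\in J)=(1+o(1))\,c_k\,(\gamma\Lambda(x))^{k+1}\,|Q_x|\int_Je^{-\Lambda(x)\rho^\gamma}\,d\rho .
\]
Given the blocks of the simplex, the other blocks form a Poisson process. Its intensity is $\nu$ with the blocks whose tip has norm less than $\rho+3\lambda^{-2}$ removed.
\end{pro}

\begin{proof}
The Mecke formula gives the second statement. It also expresses the probability as $1/(k+1)!$ times the integral of $\exp(-\Lambda\rho^\gamma+o(1))$ against $\nu^{k+1}$, over sharp blocks whose tips satisfy the required conditions.

Moving the tips inside their polar cells changes $o$, $\rho$ and the fatness by $O(\epsilon\kappa^{-C})$. This is negligible compared with $h$, $|J|$ and $\kappa$. Lemma \ref{tips}(3) therefore lets us replace the intensity of sharp tips by $\gamma\Lambda/(d\omega_d)$ times Lebesgue measure, at the cost of a factor $1+o(1)$.

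By translation and scaling, Lebesgue measure on simplices that contain their circumcentre is the product of $do$, of $\rho^{dk-1}d\rho$, and of a measure on shapes of total mass $dk\,v_k$. The fat shapes exhaust this mass as $\kappa\to0$, and $\rho=1+o(1)$.
\end{proof}

\begin{pro}\label{poisson}
\begin{enumerate}
\item The sum of $\PP(E_x\cap E_{x'})$ over $x,x'\in\cZ$ with $0<|x-x'|\le r^{1/2}$ tends to $0$.
\item Let $E_x'\subset E_x$ be events that depend only on the blocks meeting $B(x,3r)$. If $\sum_x\PP(E_x')\to\mu$, then $N=\sum_x1_{E_x'}$ converges in law to a Poisson variable of mean $\mu$.
\end{enumerate}
\end{pro}

\begin{proof}
(1) By Proposition \ref{holes}, we need only consider $|x-x'|\le\delta r/2$.

Let $k\le d-2$. The blocks of a regular simplex at $x'$ are sharp there, so their tips at $x$ are within $2\zeta$ of their tips at $x'$. These tips at $x$ have norm at most $1+5\delta$ and span a $\kappa/2$-fat simplex with circumcentre in $B_\delta$. This simplex determines $x'$, because of the margin in $Q_{x'}^\circ$. For the same reason it is not the regular simplex at $x$.

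The barycentric coordinates of its circumcentre are at least $c\kappa$. So each vertex lies within $C\delta/\kappa$ of the linear span of the other $k$, which is a proper subspace. Condition on the regular simplex at $x$. By Lemma \ref{tips}(3), the other tips of norm at most $1+5\delta$ have total intensity $O(\lambda\delta)$. Those within $C\delta/\kappa$ of a given proper subspace have intensity $O(\lambda\delta^2/\kappa)$. At least one vertex is among these other tips, so the expected number of such $x'$ is $O((\lambda\delta)^{k+1}\delta/\kappa)$. Multiplied by $\sum_x\PP(E_x)=O(\Theta)$, this tends to $0$.

Let $k=d$, and suppose that $E_x$ and $E_{x'}$ both hold. Each circumcentre lies in the other simplex, since $\delta=o(\kappa)$. By \eqref{point} and \eqref{fat}, $\rho'^2\le\rho^2-\kappa|o-o'|+O(\zeta)$, and symmetrically. Hence $|o-o'|=O(\zeta/\kappa)$, which contradicts the margins.

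(2) Write $p_x=\PP(E_x')$. Let $\Pi_x$ consist of the blocks meeting $B(x,3r)$. Replace it by an independent copy $\Pi_x'$ conditioned on $E_x'$, and let $N_x+1$ be the resulting count. The Chen--Stein bound \cite[Theorem 1.B]{BHJ} says that the total variation distance from $N$ to the Poisson law with the same mean is at most $\sum_xp_x\E|N-N_x|$.

The points $x'$ within $r^{1/2}$ of $x$ contribute at most $\sum p_xp_{x'}$ plus the sum in (1). Both tend to $0$, the first by \eqref{size}.

For a more distant $x'$, the indicator changes only if $\Pi\setminus\Pi_x$ satisfies $V_{x'}$ and a block of $\Pi_x$ or $\Pi_x'$ meets $B(x',3r)$. These two events are independent. By Proposition \ref{hit}(2), the first has probability at most $Ce^{-\Lambda(x')}$. Since $E_x'\subset V_x$, the same estimate bounds $p_x$ times the probability of the second by $Cr^ce^{-\Lambda(x)}$. The total contribution is $O(r^c\lambda^C)$.
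\end{proof}

\section{Proofs of the main theorems}\label{mainproofs}

We work on the event of Propositions \ref{couple}, \ref{holes} and \ref{regular}. By Proposition \ref{poisson}(1), we may also assume that regular simplices occur at net points more than $r^{1/2}$ apart. Write $\X=\X_T$. The statements about $F$ near its holes then hold for $\X$. We identify a regular simplex in the chart with the affine simplex of $\R^D$ on the same tips; the two are within $O(r^2)$ of each other.

Let $\sigma$ be a regular simplex with $k\le d-2$. Let $\Delta_t$ be the closed $(d-k)$-disc in the chart of radius $t\le3\delta$, centred at $o$ and orthogonal to $\sigma$. By \eqref{point}, the distance from $z\in\Delta_t$ to each block of $\sigma$ is
\begin{equation}\label{ridge}
\sqrt{\rho^2+|z-o|^2}+O(\zeta).
\end{equation}
Suppose that
\begin{equation}\label{link}
(\sigma,\partial\sigma)\subset(\X^b,\X^a),\qquad\pi(\X^b)\cap\partial\Delta_t=\emptyset,\qquad\pi(\X^a)\cap\Delta_t=\emptyset .
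\end{equation}
Then $\pi$ maps $(\X^b,\X^a)$ into $(\M\setminus\partial\Delta_t,\M\setminus\Delta_t)$. The intersection number with $\Delta_t$ defines a homomorphism $H_k(\X^b,\X^a)\to\Z$. It takes the value $\pm1$ on $\sigma$, and $0$ on any other regular simplex that is a relative cycle.

\subsection{Proof of Theorem \ref{mainB}}
We are in regime (B). Let $N$ count the regular simplices with $\rho\geq1$. Since
\[
\int_1^{1+3\delta}e^{-\Lambda\rho^\gamma}d\rho\sim\frac{e^{-\Lambda}}{\gamma\Lambda},
\]
Propositions \ref{intensity} and \ref{poisson} give $\PP(N=0)\to e^{-\mu}$.

Let $k\le d-2$, and suppose that $N=0$. By Proposition \ref{regular} and Lemma \ref{top}, no $k$-critical value lies in $[(1+\delta^2)r,2s_0]$. By Proposition \ref{recon}(1), $\pi:\X^s\to\M$ is $(k+1)$-connected for $(1+2\delta^2)r\le s\le2r$. For $2r\le s\le s_0$ it is a homotopy equivalence, by Lemma \ref{top}. Hence $R_k'\le(1+2\delta^2)r$.

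Suppose that $N\geq1$, and take a regular simplex with $\rho\geq1$. Put
\[
t=\lambda^{-2},\qquad b=(\rho+\lambda^{-4}/4)r,\qquad a=b-\delta^2r .
\]
The other blocks are at distance at least $\rho+\lambda^{-2}$ from $\Delta_t$. So \eqref{link} follows from \eqref{fat}, \eqref{ridge} and \eqref{inter}, and $H_k(\X^b,\X^a)\neq0$. No $(k-1)$-critical value lies in $[a-\delta^2r,a]$, so $\pi:\X^a\to\M$ is $k$-connected. By Proposition \ref{recon}(2), $R_k\geq b>r$.

Multiplying $r$ by $1+O(\delta^2)$ does not change the limit of $\Phi_k$, because $\lambda\delta^2\to0$. Since $R_k\le R_k'$, part (1) follows.

Now let $k=d$. At a maximum $z$ of $d_\X$ on $\M$, the origin lies in the convex hull of the images under $\phi_z$ of the nearest points. Otherwise some tangent direction would increase the distance. By Carath\'eodory's theorem, $z$ is almost $d$-critical. So $N=0$ gives $d_H(\X,\M)\le(1+\delta^2)r$, while $N\geq1$ gives $d_H(\X,\M)\geq(1-\delta^2)r$. Together with Lemma \ref{top}, this proves (2). \qed

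\subsection{Proof of Theorem \ref{mainA}}
We are in regime (A). For a regular simplex with $\rho<1$, put $t=\sqrt{1-\rho^2}\le\sqrt8\,\delta$. Call the simplex \emph{live} if every other tip is at distance more than $1$ from $\Delta_t$. Let $N_T$ be the number of live simplices.

\smallskip
\emph{Step 1: the law of $N_T$.}
Let $P$ be the projection onto the directions orthogonal to $\sigma$. For $y=|y|u$ near the unit sphere,
\begin{equation}\label{disc}
\dist(y,\Delta_t)=|y|-t|Pu|+O(\delta^2).
\end{equation}
By Lemma \ref{tips}(3), the conditional probability that the simplex is live is therefore $\exp(-\gamma\Lambda m_kt+o(1))$. Apply Proposition \ref{intensity} on intervals of length about $\lambda^{-3}$, on which $\lambda t$ varies by $o(1)$. Since $\rho\,d\rho=-t\,dt$ and $\lambda\delta\to\infty$, the probability of a live simplex at $x$ is asymptotic to
\[
c_k(\gamma\Lambda)^{k+1}e^{-\Lambda}|Q_x|\int_0^\infty e^{-\gamma\Lambda m_kt}\,t\,dt=c_km_k^{-2}(\gamma\Lambda)^{k-1}e^{-\Lambda}|Q_x| .
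\]
These probabilities sum to $\mu+o(1)$, and Proposition \ref{poisson}(2) applies.

\smallskip
\emph{Step 2: borderline cases.}
The expected number of regular simplices with $|\rho-1|\le\lambda^{-3}$ is $O(1/\lambda)$. For a regular simplex with $\rho<1$, Lemma \ref{tips}(3) and \eqref{disc} bound the conditional probabilities of three further events.
\begin{itemize}
\item It is live and $\rho\le1-\delta^2/2$: probability $O(e^{-c\lambda\delta})$.
\item Another tip $y$ has $|\dist(y,\Delta_t)-1|\le\lambda^{-3/2}$: probability $O(\lambda^{-1/2})$.
\item Another block with tip in $B_{1+4\delta}$ is not sharp: probability $O(\lambda\delta\theta\log\lambda)$.
\end{itemize}
By \eqref{Theta}, we may assume that none of these four cases occurs.

\smallskip
\emph{Step 3: generators.}
Put $b=r$ and $a=(1-\delta^2)r$. No $(k-1)$-critical value lies in $[a-\delta^2r,a]$. By Proposition \ref{recon}, $\pi_*$ is a split surjection with kernel $H_k(\X^b,\X^a)$. By Proposition \ref{regular}, \eqref{fat} and Lemma \ref{morse}(2), applied with tolerance $2\zeta r$, this group is generated by the regular simplices with $\rho<1$.

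\smallskip
\emph{Step 4: live simplices are independent.}
For a live simplex, use the disc of radius $t+\lambda^{-2}$. By Step 2 and \eqref{point}, the other blocks are at distance more than $1+\lambda^{-2}$ from it. By \eqref{ridge}, the blocks of $\sigma$ are at distance at least $1-\delta^2/2-O(\zeta)$ from the disc, and at least $1+\lambda^{-4}/3$ from its boundary. So \eqref{link} holds. The intersection numbers show that the live simplices are linearly independent over $\Z$.

\smallskip
\emph{Step 5: the other generators vanish.}
If $\sigma$ is not live, some other tip $y$ satisfies $\dist(y,\Delta_t)\le1-\lambda^{-3/2}$. Choose a unit vector $v$ orthogonal to $\sigma$ with $P(y-o)=|P(y-o)|v$. We slide $\sigma$ through the simplices $\sigma+sv$, $0\le s\le3\delta$. By \eqref{fat},
\[
\min_i|p+sv-y_i|^2\le1-t^2+s^2-\kappa|p-o|\qquad(p\in\sigma).
\]
On $\partial\sigma$ we have $|p-o|\geq\kappa$, so the boundary stays in $\X^a$.

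A point $p+sv$ lies in $\X^b$ if the right side is at most $1-\lambda^{-4}$. Otherwise $s\geq t-\lambda^{-2}$ and $|p-o|\le C\delta^2/\kappa$. In that case
\[
|p+sv-y|\le\dist(y,\Delta_t)+O(\delta^2/\kappa)\le1-\tfrac12\lambda^{-3/2},
\]
so the point again lies in $\X^b$.

Finally, all points of $\sigma+3\delta v$ are at distance between $3\delta$ and $2$ from $o$, and $d_\X(\phi_x^{-1}o)\geq r_-$. Since $\X$ has small holes, these points lie in $\X^a$. Thus $\sigma$ is zero in $H_k(\X^b,\X^a)$.

Steps 3 to 5 show that the kernel is free, with the live simplices as a basis. \qed

\section{Application to Markov chains and Brownian motion}\label{appl}

Consider a stationary Markov chain on $\M$ with a positive Lipschitz transition density. It belongs to the class studied in \cite[Section 5]{KL}. It satisfies (S), since Doeblin's condition gives exponential mixing. Brownian motion and Langevin diffusions satisfy (D).

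When the invariant law is uniform, the thresholds have a closed form. Let $V$ be the volume of $\M$.

\begin{coro}\label{explicit}
Assume \textup{(S)} or \textup{(D)} with $w=1/V$, and let $1\le k\le d-2$.
\begin{enumerate}
\item Let $t\in\R$ and $r\to0$, and suppose that
\[
\frac{ATr^\gamma}V=d\log\frac1r+(k-1)\log\log\frac1r+\log\frac{c_kV(\gamma d)^{k-1}}{m_k^2}+t+o(1).
\]
Then the probability that $\pi_*:H_k(\X_T^r)\to H_k(\M)$ is an isomorphism tends to $\exp(-e^{-t})$.
\item As $T\to\infty$, the variable
\[
\frac{ATR_k^\gamma}V-\frac d\gamma\log T-\Big(k-\frac d\gamma\Big)\log\log T-\log\Big(c_kVd^k\Big(\frac{A\gamma}{dV}\Big)^{d/\gamma}\Big)
\]
converges to the standard Gumbel law. The same holds for $R_k'$, and for $R_*$ with $k=d$.
\end{enumerate}
\end{coro}

\begin{proof}
Here $\Phi_j=Vr^{-d}(\gamma\Lambda)^je^{-\Lambda}$, and $\Lambda\sim d\log(1/r)\sim(d/\gamma)\log T$. Substitute this in Theorems \ref{mainA} and \ref{mainB}.
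\end{proof}

For $\gamma=d$, the centring in (2) is Bobrowski's $\log T+(k-1)\log\log T$. Part (1) places the transition at a given radius at $\log T+(k-2)\log\log T$, the lower end of the window in \cite{BW}.

\begin{example}
Take Brownian motion on a closed three-manifold. Then $\Lambda=2\pi Tr/V$, $c_1=1/\pi$ and $m_1=\pi/4$. In the window of Theorem \ref{mainA}, the number of independent spurious loops of the Wiener sausage is asymptotically Poisson with mean
\[
\frac{16}{\pi^3}\,\frac V{r^3}\,e^{-2\pi Tr/V}.
\]
Up to bounded terms, $H_1$ becomes correct at radius $r$ when $\Lambda=3\lambda$. Both $H_1$ and the fundamental group become correct at all radii in $(r,s_0]$ when $\Lambda=3\lambda+\log\lambda$. The homotopy type follows when $\Lambda=3\lambda+3\log\lambda$.
\end{example}

\section{Deferred proofs}\label{deferred}

\subsection{Proof of Proposition \ref{hit}}
We have $nL=T(1+O(r^c))$.

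In case (S), one observation falls in $\phi_x^{-1}K$ with probability $p=Aw(x)r^d\cC(K)(1+O(r))$. Two distinct observations fall in given balls of radius $O(r)$ with probability $O(r^{2d})$. By the Bonferroni inequalities, a block meets the set with probability $Lp+O(L^2r^{2d})$. This gives (1), and union bounds give (2) and (3).

In case (D), let $p_s(y,z)$ be the transition density and $G_t=\int_0^tp_s\,ds$. The short-time expansion of the heat kernel \cite[Chapter 2]{BGV}, and its boundedness for $s\geq1$, give
\[
G_1(y,z)=A^{-1}|y-z|^{2-d}\big(1+O(|y-z|^{1/2})\big),\qquad0\le G_t-G_1\le Ct\quad(t\geq1).
\]
Both $\cC$ and the hitting probability are continuous along decreasing sequences of compact sets. So we may assume that $K$ is a finite union of balls, all of whose points are regular.

Let $e$ be the Newtonian equilibrium measure of $rK$, transported to $\tilde K=\phi_x^{-1}K$. Its mass is $Ar^\gamma\cC(K)$. Put $f_t(y)=\int G_t(y,z)\,e(dz)$. This function increases with $t$, and on $\tilde K$,
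\[
1-Cr^{1/2}\le f_t\le1+C(r^{1/2}+tr^\gamma)\qquad(t\geq1).
\]
Let $H$ be the entrance time of $\tilde K$. The strong Markov property and stationarity give
\[
f_t(y)=\E_y\big[f_{t-H}(X_H);H\le t\big],\qquad\int f_t\,w\,dy=t\int w\,de .
\]
Hence, for $t\geq1$,
\[
\frac{t\int w\,de}{1+C(r^{1/2}+tr^\gamma)}\le\PP(H\le t)\le\frac{(t+1)\int w\,de}{1-Cr^{1/2}} .
\]
This proves (3), and (1) follows by taking $t=L$.

For $K=B_4$ and $|y-x|\geq7r$, the same identity gives
\[
\PP_y(H\le L)\le2f_{L+1}(y)\le C\big((r/|y-x|)^\gamma+Lr^\gamma\big).
\]
Applying the strong Markov property at the first of the two balls to be visited proves (2). \qed

\subsection{Proof of Lemma \ref{tips}}
We compare $\nu$ with a rotation invariant measure $\nu_0$ on closed subsets of $\R^d$. In case (S), $\nu_0$ is $\omega_d^{-1}$ times Lebesgue measure on singletons. In case (D), it is $10^{d-2}$ times the law of the range of a Brownian motion started uniformly on $\partial B_{10}$. In both cases the sets meeting a compact $K\subset B_3$ have $\nu_0$-measure $\cC(K)$.

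Let $\mathcal E$ be the event that a set misses $K_0$ and meets each of $K_1,\dots,K_m$, where these are compact subsets of $B_{5/2}$. Inclusion and exclusion, together with Proposition \ref{hit}(1), give
\begin{equation}\label{transfer}
\nu(\mathcal E)=\Lambda(x)\,\nu_0(\mathcal E)+O(r^c).
\end{equation}
We apply this to at most $\lambda^C$ events, so the errors are negligible.

We claim that $\nu_0$ satisfies the bound in (1), without the factor $\lambda$. We also claim that if $z,z'\in\partial B_s$ and $a,a'\le|z-z'|/10$, then
\begin{equation}\label{two}
\nu_0\big(\text{miss }B_s,\text{ meet }B(z,a)\text{ and }B(z',a')\big)\le Ca^da'^d|z-z'|^{-d}.
\end{equation}
Both claims are clear for singletons.

For Brownian motion started at $p\in B_{10}\setminus B_s$, the hitting density of $\partial B_s$ at $q$ is comparable to $(|p|-s)|p-q|^{-d}$. From any point of $B(z,a)\setminus B_s$, the motion first hits $B_s$ inside $B(z,2a)$ with probability at least $c$. Therefore, if $|p-z|\geq3a$,
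\[
\PP_p\big(\text{hit }B(z,a)\text{ before }B_s\big)\le C(|p|-s)\,a^{d-1}|p-z|^{-d}.
\]
Also, the probability of never hitting $B_s$ is at most $C(|p|-s)$. Sum over the order in which the small balls are first visited, and apply the strong Markov property. Use the displayed bound for each step, or the bound $1$ between nearby balls, and finish with the escape probability. This proves both claims, and (1) follows from \eqref{transfer}.

For (2), let $|y'-su|$ be of dyadic order $t$, where $c\zeta\le t\le C$. The possible points $y'$ are covered by $O(\theta^{1-d})$ balls of radius $C\theta t$ centred on $\partial B_s$. By \eqref{two}, each contributes $O(\lambda\epsilon^d\theta^d)$. There are $O(\log\lambda)$ values of $t$.

For (3), slice $Q$ into radial layers $(t,t+\epsilon^4]$. Compare two events: the tip lies in a given slice; or the set misses $B_t$ and meets the closure of that slice. The first implies the second. On their difference, the set misses $B_t$ and one of two things happens. Either it meets the slice within $C\epsilon^2$ of its lateral boundary, or it meets the slice and has another point in the same spherical layer at distance at least $\epsilon^2$.

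Cover the layer by balls of radius $C\epsilon^4$, and use the one-ball bound and \eqref{two} at that scale. Under both $\nu$ and $\Lambda\nu_0$, the difference has measure at most
\[
C\lambda\,\epsilon^4\epsilon^{d-1}\big(\epsilon^2/\epsilon+\epsilon^4/\epsilon^2\big).
\]
Sum over the $\epsilon^{-3}$ slices and use \eqref{transfer}. The two measures of the event that the tip lies in $Q$ then differ by $O(\lambda\epsilon^{d+1})$.

Letting the thickness of the layers tend to zero in \eqref{two} shows that the tip is unique $\nu_0$-almost everywhere. Its distribution under $\nu_0$ is thus rotation invariant, and gives mass $t^\gamma$ to $B_t$. This is the stated formula. The bound on blocks that are not sharp follows from (2). \qed

\subsection{Proof of Lemma \ref{average}}
For each $v\in B_{1/2}$ there is a projective map $g_v$ that preserves $B_1$ and sends $0$ to $v$. For $v=te_1$ it is
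\[
g_v(z_1,z')=\frac{\big(z_1+t,\ \sqrt{1-t^2}\,z'\big)}{1+tz_1}.
\]
These maps send convex hulls to convex hulls and are uniformly bi-Lipschitz on $B_1$. So they change $W$ by a bounded factor, and
\[
W\big(\dist(0,\conv(u_i))\le10\epsilon\big)\le C\,W\big(\dist(v,\conv(u_i))\le C\epsilon\big).
\]
Average over $v$. The left side is then at most $C$ times the $W$-integral of the volume of the $C\epsilon$-neighbourhood of $\conv(u_i)$.

The hull is contained in $u_0+\sum_i[0,u_i-u_{i-1}]$. So this volume is at most
\[
C\epsilon^d\prod_{i=1}^k\big(1+|u_i-u_{i-1}|/\epsilon\big).
\]
Integrate successively in $u_k,\dots,u_1$. Each factor $q_i=1$ contributes $C/\epsilon$. Each other factor contributes at most
\[
C\int_0^2\epsilon^{1-d}(1+t/\epsilon)^{1-d}\,t^{d-2}\,dt\le C\log(1/\epsilon).
\]
This proves the first bound.

Under the additional requirement, $v$ must also lie within $C\kappa$ of the convex hull of $k$ of the points. The set of such $v$ in the $C\epsilon$-neighbourhood of the simplex has volume $O(\kappa\epsilon^{d-k})$. \qed

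\end{document}
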